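# A Short Convergence Proof for the Exterior Newton Method for Strictly Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem for the exterior Newton method of Coleman and Liu. The method solves strictly convex quadratic programs with linearly independent equality constraints and finite bounds. The proof rests on a duality gap identity and a formula for the slope along the search direction, and it needs fewer hypotheses than the original. On every feasible problem the primal iterates converge to the solution, and on every infeasible problem the dual objective tends to $-\infty$. If the solution is primal nondegenerate, the dual iterates converge as well. If strict complementarity also holds, the primal-dual sequence converges quadratically.

**Keywords:** convex quadratic programming, exterior methods, Newton methods, degeneracy

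## 1. Introduction

This paper concerns the quadratic program

$$\min_{x\in\Omega}\ \Big\{q(x):=\tfrac12x^THx+c^Tx\Big\},\qquad \Omega:=\{x\in\Re^n: Ax=b,\ \|x\|_\infty\le 1\}. \tag{1.1}$$

Throughout, $H$ is a symmetric positive definite matrix and $A\in\Re^{m\times n}$ has rank $m<n$.

Coleman and Liu [3] solve (1.1) by a Newton-like descent method on an unconstrained dual problem. Their main result [3, Theorem 4.15 and Section 5] assumes primal nondegeneracy. It states that the primal and dual iterates converge to solutions if (1.1) is feasible, that the rate is quadratic under strict complementarity, and that the dual iterates are unbounded if (1.1) is infeasible.

We prove this result, for the same algorithm, as Theorems 4.3 and 5.1. Nondegeneracy is needed only for the convergence of the dual iterates and for the rate. For primal convergence and the detection of infeasibility, this answers the question in [3, Section 7] of whether that assumption can be dropped.

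The method extends one of Coleman and Hulbert [1] for simple bounds and is related to the $\ell_1$ method of Coleman and Li [2]. We know of no analysis of it other than [3]. Interior affine scaling methods, which use different directions and step rules, have been analyzed without nondegeneracy in [5], [8] and [9]. Those results are not used here.

Four changes shorten the proof.

- Integrating the slope gives an explicit decrease at every iteration (Lemma 3.1). This replaces the boundedness and subsequence arguments of [3, 4.2–4.8].
- The standard duality gap identity (Lemma 2.1) turns convergence of objective values into convergence of iterates. The dual level sets need not be bounded, so [3, 4.12–4.14] become unnecessary.
- One observation about short steps (Lemma 3.2) serves both the global and the local analysis. It replaces the pairwise comparison of break points in [3, Theorem 4.11].
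- An exact error equation gives the quadratic rate, with no auxiliary smooth system and no general theorem on Newton-like methods.

Several ideas are taken from earlier work. The slope formula and the sign-change contradiction in Lemma 4.2, including its threshold 2, come from [3]. So does the use of finitely many limit points together with vanishing steps, a classical device [6, 7]. Lemma 3.1 is close in spirit to the quadratic majorization of the absolute value in reweighted least squares (see, e.g., [4]). We prove each of these ingredients in the form needed.

Superscripts count iterations and are often omitted, and subscripts select components. We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_H^2=v^THv$, $Y=\mathrm{diag}(y_i)$ and $|Y|=\mathrm{diag}(|y_i|)$. The columns of $A$ indexed by $\mathcal I$ form $A_{\mathcal I}$.

Section 2 treats the dual problem and Section 3 the algorithm. Sections 4 and 5 prove global and quadratic convergence, and Section 6 contains closing remarks.

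The only result we quote is the Karush–Kuhn–Tucker condition. If $\Omega\ne\emptyset$, then (1.1) has a unique solution $x^*$, and there is a multiplier $w^*$ such that $y^*:=Hx^*+c-A^Tw^*$ satisfies

$$|y_i^*|+x_i^*y_i^*=0\qquad(1\le i\le n). \tag{1.2}$$

In particular, $y^*$ vanishes on $\mathcal I:=\{i:|x_i^*|<1\}$. *Primal nondegeneracy at the solution* and *strict complementarity* are, respectively, the conditions

$$\mathrm{rank}(A_{\mathcal I})=m, \tag{1.3}$$

$$y_i^*\ne0\quad\text{for all } i\notin\mathcal I. \tag{1.4}$$

In [3] the rank condition is imposed at every point of a set containing $x^*$, so the assumption made there implies (1.3).

## 2. The dual problem

The dual function [3, (2.1)] can be written as

$$f(y,w)=\tfrac12\|x\|_H^2-b^Tw+\|y\|_1,\qquad\text{where } x=H^{-1}(y-c+A^Tw). \tag{2.1}$$

**Lemma 2.1.** *For every $(y,w)$ and every $v$ with $Av=b$,*

$$f(y,w)+q(v)=\tfrac12\|x-v\|_H^2+\sum_{i}\big(|y_i|+v_iy_i\big). \tag{2.2}$$

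**Proof:** Substitute $c^Tv-b^Tw=v^T(c-A^Tw)=v^T(y-Hx)$ on the left. □

If $v\in\Omega$, every term on the right of (2.2) is nonnegative. Thus, when (1.1) is feasible, $f\ge-q(x^*)$, and by (1.2) equality holds at $(y^*,w^*)$.

The algorithm visits only pairs $(y,w)$ for which $Ax=b$. Since $AH^{-1}A^T$ is nonsingular, this equation makes $w$ and $x$ affine functions of $y$. Let $P$ be the linear part of $y\mapsto x$. Then $APz=0$ and $HPz-z\in\mathrm{range}(A^T)$ for every $z$. Hence $Pz$ is orthogonal to $HPz-z$, and

$$z^TPz=\|Pz\|_H^2,\qquad\qquad Pz=0\ \Rightarrow\ z\in\mathrm{range}(A^T). \tag{2.3}$$

## 3. The algorithm

Fix $\rho,\tau_1>0$ and $\tau_2\in(0,1)$. The method starts from any $y^0$ with no zero component, together with the $w^0$ and $x^0$ for which $Ax^0=b$. It sets

$$(y^{k+1},w^{k+1},x^{k+1})=(y^k,w^k,x^k)+\alpha^k(s^k,s_w^k,u^k),$$

with direction and step length as defined below. Our $s$ and $u$ are called $s_y$ and $s_x$ in [3].

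### 3.1. *The search direction*

Let $\sigma=\mathrm{sign}(y)$ and $d=x+\sigma$. If $d=0$, then $x\in\Omega$ and (2.2) gives $f(y,w)+q(x)=0$. Both problems are then solved and the method stops. We assume from now on that this never happens. Put

$$\eta=\frac{\|Yd\|}{\|Y^0d^0\|}+\sum_i\max(|x_i|-1,0),\qquad \theta=\frac{\eta}{\rho+\eta}\in(0,1),\qquad \delta_i=\theta+(1-\theta)|d_i|, \tag{3.1}$$

and $D_\theta=\mathrm{diag}(\delta_i)$. The direction is defined by [3, (3.9), (3.10), (3.13)]:

$$d+u=-|Y|^{-1}D_\theta s,\qquad u=H^{-1}(s+A^Ts_w),\qquad Au=0. \tag{3.2}$$

The last two equations preserve (2.1) and $Ax=b$. They determine $s_w$ from $s$ and give $u=Ps$. The first equation then reads

$$(|Y|P+D_\theta)s=-|Y|d. \tag{3.3}$$

By (2.3), $P+|Y|^{-1}D_\theta$ is positive definite. So (3.3) has a unique solution $s\neq0$, and $d^Ts<0$.

We shall work with the numbers $p_i:=|d_i+u_i|$. By (3.2),

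$$|s_i|=p_i|y_i|/\delta_i,\qquad (d_i+u_i)s_i=-p_i|s_i|. \tag{3.4}$$

### 3.2. *The step length*

The function $\psi(t)=f(y+ts,w+ts_w)$, $t\ge 0$, is convex. Its *break points* are the numbers $r_i=-y_i/s_i$ with $y_is_i<0$. For the other indices put $r_i=\infty$.

The smooth part of $\psi$ has derivative $(x+tu)^THu-b^Ts_w=(x+tu)^Ts$. The slope of $|y_i+ts_i|$ starts at $\sigma_is_i$ and jumps by $2|s_i|$ at $r_i$. By (3.4) and $u^Ts=\|u\|_H^2$, the right derivative of $\psi$ is therefore

$$\psi'_+(t)=(d+tu)^Ts+2\sum_{r_i\le t}|s_i|=-(1-t)\|u\|_H^2-\sum_ip_i|s_i|+2\sum_{r_i\le t}|s_i|. \tag{3.5}$$

The step rule [3, (3.31), (3.32)] is as follows. Let $\tilde\alpha>0$ be the smallest minimizer of $\psi$ on $[0,1+\tau_1\theta]$. If $\tilde\alpha$ is not a break point, take $\alpha=\tilde\alpha$. Otherwise take $\alpha=\beta+\max(\tau_2,1-\theta)(\tilde\alpha-\beta)$, where $\beta$ is the largest break point strictly below $\tilde\alpha$, or $0$ if there is none. The new $y$ again has no zero component, and

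$$\max(\tau_2,1-\theta)\,\tilde\alpha\le\alpha\le\tilde\alpha\le1+\tau_1\theta,\qquad\quad r_i<\tilde\alpha\ \Rightarrow\ y_i\text{ changes sign}. \tag{3.6}$$

By (3.4), every break point satisfies $r_i=\delta_i/p_i$ with $p_i>0$. Since $|d_i|$ and $p_i$ differ by at most $\|u\|$, it follows that

$$\Big|r_i-\Big(1-\theta+\frac{\theta}{p_i}\Big)\Big|\le\frac{\|u\|}{p_i}. \tag{3.7}$$

**Lemma 3.1.** *Let $E=\|u\|_H^2+\sum_ip_i|s_i|$. Then $\psi(0)-\psi(\alpha)\ge\tau_2\theta E/4$.*

**Proof:** If $r_i\le t$, then $tp_i\ge\delta_i\ge\theta$, so $2|s_i|\le(2t/\theta)p_i|s_i|$. Also $t\le 2t/\theta$. Hence (3.5) gives $\psi'_+(t)\le-(1-2t/\theta)E$. Integration over $[0,\theta/2]$ yields

$$\psi(\tilde\alpha)\le\psi(\theta/2)\le\psi(0)-\theta E/4.$$

Since $\psi$ is convex and $\tau_2\tilde\alpha\le\alpha\le\tilde\alpha$, we have $\psi(0)-\psi(\alpha)\ge\tau_2(\psi(0)-\psi(\tilde\alpha))$. □

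**Lemma 3.2.** *If $\tilde\alpha<1$, there is an index $j$ with $0<p_j\le2$ and*

$$\tilde\alpha\ \ge\ r_j\ \ge\ 1-\theta+\frac{\theta-\|u\|}{p_j}.$$

**Proof:** The minimizer $\tilde\alpha$ is not the right endpoint of its interval, so $\psi'_+(\tilde\alpha)\ge0$. If $p_j>2$ for every $j$ with $r_j\le\tilde\alpha$, then each nonzero $s_i$ would contribute a negative amount to (3.5), giving $\psi'_+(\tilde\alpha)<0$. So some such $j$ has $p_j\le2$. Now apply (3.7). □

## 4. Global convergence and infeasibility

By Lemma 3.1, the values $f^k=f(y^k,w^k)$ decrease. The aim is to show that if they are bounded below, their limit is $-q(\bar x)$ for some $\bar x\in\Omega$. The next two lemmas do this when $\theta^k$ stays away from zero. The other case follows directly from (2.2) and is treated in the proof of the theorem.

**Lemma 4.1.** *Suppose $\inf f^k>-\infty$ and $\inf\theta^k>0$. Then*

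$$u^k\to0\qquad\text{and}\qquad\min(|y_i^k|,|d_i^k|)\to0\quad(1\le i\le n). \tag{4.1}$$

*Moreover, $x^k$ converges to a point $\bar x$, and $f^k\to-q(\bar x)$.*

**Proof:** Lemma 3.1 gives $E^k\to0$. Thus $u\to0$ and, by (3.4), $|y_i|p_i^2/\delta_i\to0$. Now $p_i=|d_i|+o(1)$ and $\delta_i\le1+|d_i|$. So $p_i^2/\delta_i$ stays away from zero along any subsequence on which $|d_i|$ does. This proves (4.1).

Sort the iterations into finitely many classes according to the sign vector $\sigma$ and the set $\mathcal B=\{i:|d_i|\le|y_i|\}$. All sufficiently large $k$ lie in infinite classes. Along such a class, (4.1) gives

$$x_{\mathcal B}\to-\sigma_{\mathcal B},\qquad y_{\mathcal B^c}\to0. \tag{4.2}$$

If $(Pz)_{\mathcal B}=0$ and $z_{\mathcal B^c}=0$, then $z^TPz=0$, and so $Pz=0$ by (2.3). Therefore $Pz$ is a linear function of $((Pz)_{\mathcal B},z_{\mathcal B^c})$, and $x$ is an affine function of $(x_{\mathcal B},y_{\mathcal B^c})$. By (4.2), $x^k$ converges along each infinite class.

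There are finitely many class limits, and $x^{k+1}-x^k=\alpha^ku^k\to0$. Hence the classes of $k$ and $k+1$ have the same limit for all large $k$. The whole sequence thus converges to some $\bar x$, and $A\bar x=b$.

Finally, take $v=\bar x$ in (2.2). Along each infinite class, (4.2) shows that $|y_i|+\bar x_iy_i$ equals zero for $i\in\mathcal B$ and tends to zero for $i\notin\mathcal B$. So $f^k+q(\bar x)\to0$. □

**Lemma 4.2.** *Under the hypotheses of Lemma 4.1, $\bar x\in\Omega$.*

**Proof:** Suppose $\bar x_i>1$; the case $\bar x_i<-1$ is symmetric. Then $y_i\to0$ by (4.1). For large $k$ we have $d_i+u_i\ge x_i-1+u_i>0$, so $s_i<0$ by (3.2). Thus $y_i$ eventually decreases strictly to zero, and so it stays positive. It follows that $r_i$ is a break point, that $\tilde\alpha\le r_i$ by (3.6), and that $p_i\to1+\bar x_i>2$.

Pass to a subsequence on which $\theta\to\bar\theta>0$. By (3.7),

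$$\limsup\tilde\alpha\ \le\ \lim r_i\ =\ 1-\bar\theta+\frac{\bar\theta}{1+\bar x_i}\ <\ 1-\frac{\bar\theta}2 .$$

In particular, $\tilde\alpha<1$ eventually. Once $\|u\|\le\theta$, Lemma 3.2 then gives $\tilde\alpha\ge1-\theta+(\theta-\|u\|)/2$. The right side tends to $1-\bar\theta/2$, a contradiction. □

**Theorem 4.3.**

(i) *If (1.1) is feasible, then $x^k\to x^*$ and $f^k\to\min f=-q(x^*)$.*

(ii) *If (1.1) is feasible and (1.3) holds, then $(y^k,w^k,x^k)\to(y^*,w^*,x^*)$, and $(y^*,w^*)$ minimizes $f$.*

(iii) *If (1.1) is infeasible, then $f^k\to-\infty$ and $\|y^k\|\to\infty$.*

**Proof:** We first show that

$$\inf f^k>-\infty\quad\Rightarrow\quad f^k\to-q(\bar x)\ \text{ for some }\bar x\in\Omega. \tag{4.3}$$

Lemmas 4.1 and 4.2 cover the case $\inf\theta^k>0$. Otherwise, by (3.1), there is a subsequence on which $Yd\to0$ and $x$ converges to a point $\bar x\in\Omega$. Along it, (2.2) with $v=x^k$ gives $f^k+q(x^k)=(y^k)^Td^k\to0$. Since $f^k$ is monotone, (4.3) follows.

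If $\Omega=\emptyset$, then (4.3) forces $f^k\to-\infty$. As $f^k$ is a continuous function of $y^k\in\Re^n$, also $\|y^k\|\to\infty$. This is (iii).

If $\Omega\ne\emptyset$, then $f^k\ge-q(x^*)$. So (4.3) applies and gives $q(\bar x)\le q(x^*)$, whence $\bar x=x^*$. With $v=x^*$, each of the nonnegative terms on the right of (2.2) now tends to zero. The first term gives (i).

The remaining terms give $y^k_{\mathcal I}\to0=y^*_{\mathcal I}$. Therefore

$$A_{\mathcal I}^T(w^k-w^*)=\big(H(x^k-x^*)-y^k\big)_{\mathcal I}\to0 .$$

Under (1.3) this implies $w^k\to w^*$, and then $y^k=Hx^k+c-A^Tw^k\to y^*$. We saw in Section 2 that $(y^*,w^*)$ minimizes $f$, so (ii) holds. □

*Remark.* The test in [3, Lemma 4.16] declares infeasibility when $-f^k$ exceeds $\frac12\sum_{i,j}|H_{ij}|+\|c\|_1$, an upper bound for $q$ on the box. By (iii), this happens after finitely many iterations on every infeasible problem.

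## 5. Quadratic convergence

**Theorem 5.1.** *Suppose (1.1) is feasible and (1.3) and (1.4) hold. Then*

$$\|y^{k+1}-y^*\|=O(\|y^k-y^*\|^2).$$

*The sequences $(y^k,w^k)$ and $(y^k,w^k,x^k)$ converge quadratically in the same sense.*

**Proof:** Let $h=y-y^*$ and $\varepsilon=\|h\|$. By Theorem 4.3, $\varepsilon\to0$. Since $Ax^*=b$, both $w-w^*$ and $x-x^*=Ph$ are linear in $h$. It therefore suffices to treat $y$. We take $k$ large throughout.

*The error equation.* Put $\gamma_i=|x_i^*+\sigma_i|=1+\sigma_ix_i^*$ and $\Gamma=\mathrm{diag}(\gamma_i)$. For $i\notin\mathcal I$, (1.2) and (1.4) give $\sigma_i=\mathrm{sign}(y_i^*)=-x_i^*$, so $\gamma_i=0$. For $i\in\mathcal I$ we have $y_i^*=0$ and $\gamma_i\ge1-|x_i^*|>0$. Hence $\Gamma y^*=0$, and

$$|Y|d=|Y|(Ph+x^*+\sigma)=|Y|Ph+\Gamma y=(|Y|P+\Gamma)h. \tag{5.1}$$

Thus $\|Yd\|=O(\varepsilon)$. Also $|x_i|-1\le|x_i-x_i^*|=O(\varepsilon)$, so $\theta=O(\varepsilon)$. Since $|d_i|=\gamma_i+O(\varepsilon)$, we obtain $D_\theta=\Gamma+O(\varepsilon)$. Combining (3.3) with (5.1) gives

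$$(|Y|P+D_\theta)(h+s)=(D_\theta-\Gamma)h=O(\varepsilon^2). \tag{5.2}$$

*The matrix.* The matrix on the left of (5.2) is within $O(\varepsilon)$ of $|Y^*|P+\Gamma$, which takes only finitely many values. Each value is nonsingular. Indeed, if $(|Y^*|P+\Gamma)z=0$, the rows in $\mathcal I$ give $z_{\mathcal I}=0$, and the other rows give $(Pz)_{\mathcal I^c}=0$. So $z^TPz=0$, and (2.3) shows that $z=A^T\lambda$ for some $\lambda$. Then $A_{\mathcal I}^T\lambda=0$, and (1.3) gives $z=0$.

The matrices in (5.2) therefore have uniformly bounded inverses. Hence $h+s=O(\varepsilon^2)$, and $s$ and $u=Ps$ are $O(\varepsilon)$.

*The step.* If $\tilde\alpha<1$, the index $j$ of Lemma 3.2 has $r_j<1$, so $|y_j|<|s_j|=O(\varepsilon)$. By (1.4), $j\in\mathcal I$. Then $p_j=\gamma_j+O(\varepsilon)$ is bounded away from zero, and Lemma 3.2 gives $\tilde\alpha\ge1-O(\varepsilon)$. This bound is trivial if $\tilde\alpha\ge1$. By (3.6), $\alpha=1+O(\varepsilon)$, and so

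$$y^{k+1}-y^*=(h+s)+(\alpha-1)s=O(\varepsilon^2).\qquad\square$$

## 6. Concluding remarks

The exterior Newton method finds the solution of (1.1) in the limit, or certifies infeasibility in finitely many steps, whether or not the problem is degenerate. Theorem 4.3(ii), (iii) and Theorem 5.1 together contain the convergence theorem of [3]. We have not determined whether the dual iterates must converge when (1.3) fails, and we give no rate when (1.3) or (1.4) fails. The extension to positive semidefinite $H$, also raised in [3], would require a different dual function, since (2.1) uses $H^{-1}$.
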